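# Online Non-stochastic Control with Partial Feedback: A Proof without Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Zhao and Zhou (2023) proved that a stable linear system with adversarial disturbances, partially observed states and bandit convex costs can be controlled with dynamic regret $\widetilde{\mathcal O}(T^{3/4}(1+P_T)^{1/2})$, or alternatively $\widetilde{\mathcal O}(T^{3/4}(1+P_T)^{1/4}+T^{5/6})$. Here $T$ is the horizon and $P_T$ is the unknown path length of the compared policies. We give a short, self-contained proof of both bounds under the same assumptions, using simpler controllers. The cost is jointly convex in the sequence of policies, and one integration by parts estimates each of its partial gradients without bias. What remains is a linear problem with delay, in which the learner may move arbitrarily fast. The proof therefore needs no switching costs, mini-batches, regularized surrogate losses or inexact feedback model. The same argument gives both bounds for unknown systems, where it improves the factor $T^{4/5}$ in the first bound to $T^{3/4}$.

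**Keywords:** online non-stochastic control, partial feedback, dynamic regret, delayed feedback, bandit convex optimization

## 1 Introduction

A controller's action affects both its present cost and the situations it will face later. *Online non-stochastic control* (Agarwal et al., 2019) studies this dependence when an adversary selects the costs and disturbances. With *partial feedback*, the system is

$$\mathbf x_{t+1}=A\mathbf x_t+B\mathbf u_t+\boldsymbol\xi_t,\qquad \mathbf y_t=C\mathbf x_t+\mathbf e_t, \tag{1.1}$$

and the learner sees only the observation $\mathbf y_t$ and the number $c_t(\mathbf y_t,\mathbf u_t)$. Its *dynamic regret* against policies $\pi_1,\dots,\pi_T$ is

$$\text{D-Reg}(\pi_{1:T})\triangleq\sum_{t=1}^Tc_t(\mathbf y_t,\mathbf u_t)-\sum_{t=1}^Tc_t(\mathbf y_t^\star,\mathbf u_t^\star), \tag{1.2}$$

where $(\mathbf y^\star_t,\mathbf u^\star_t)$ is the trajectory those policies generate.

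Yan et al. (2023) obtained the first bounds on (1.2) in this model. Their proof compares each cost with the cost of having held the current policy for the last $H=\Theta(\log T)$ rounds. This comparison creates three difficulties. The learner must actually hold its policy to observe such a cost, which calls for random mini-batches. The observed value is still inexact, so the gradient estimator is biased. Finally, the comparison adds a switching cost, which must be controlled in both layers of each of their two ensembles.

We do not make this comparison. We linearize the actual cost in the last $H+1$ policies jointly, and charge each policy for its own effect on the next $H+1$ costs. A fresh perturbation in every round measures this effect exactly in expectation, provided that updates lag by $2H+1$ rounds. The rest of the proof uses only the basic inequalities for gradient descent and exponential weights.

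**Table 1:** Expected dynamic regret, up to logarithmic factors.

| Scheme | System | Yan et al. (2023) | This paper |
|---|---|---|---|
| Combination | known | $T^{3/4}(1+P_T)^{1/2}$ | same (Theorem 4) |
| Selection | known | $T^{3/4}(1+P_T)^{1/4}+T^{5/6}$ | same (Theorem 4) |
| Combination | unknown | $T^{4/5}(1+P_T)^{1/2}$ | $T^{3/4}(1+P_T)^{1/2}$ (Theorem 5) |
| Selection | unknown | $T^{3/4}(1+P_T)^{1/4}+T^{5/6}$ | same (Theorem 5) |

Our contributions are the following.

- We prove both guarantees of the main theorem of Yan et al. (2023, Theorem 4), with the same assumptions, feedback and comparators. We attain them with new controllers and do not reanalyze theirs. No regret bound is imported from the literature.
- We isolate the treatment of memory and bandit feedback in one reduction (Lemma 2), which places no stability requirement on the learner.
- We show that both rates survive when the system is unknown. Yan et al. (2023, Section 6) asked whether the weaker rate of their combination scheme could be improved.

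Section 2 discusses earlier work and Section 3 fixes the model. Section 4 presents the controllers and their guarantees, and Section 5 concludes. Appendix A contains the analysis, and Appendix B proves three elementary supporting lemmas.

## 2 Related Work

**Online Non-stochastic Control.** Agarwal et al. (2019) reduced control to online convex optimization with memory (Anava et al., 2015). Simchowitz et al. (2020) extended the reduction to partial observation, and we use their policy class. Cassel and Koren (2020) handled bandit costs through random mini-batches, and Zhao et al. (2022) handled dynamic regret through surrogate losses that penalize switching. The proof of Yan et al. (2023), the only earlier proof of their bounds known to us, builds on all of these. Switching costs also underlie recent full-information results (Qiu et al., 2026; Xu, 2026).

The closest estimators to ours are those of Gradu et al. (2020) and Ghai et al. (2023). The former perturb in every round and deliberately delay updates to obtain independence. They prove $\widetilde{\mathcal O}(T^{3/4})$ static regret for smooth costs in fully observed systems, known or unknown. The latter use a Gaussian likelihood-ratio estimator in action space. Both approximate the gradient for a fixed policy, and so both need slowly moving iterates.

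**Memory as Delay.** Foster and Simchowitz (2020) connected quadratic control to delayed online learning. Mhaisen and Iosifidis (2024) observed that linearized control costs can be regrouped by decision into delayed losses without memory, which removes the need for slow movement. Abdullah et al. (2026) use an equivalence between memory and delay for dynamic regret under constraints. Our Lemma 2 is a bandit counterpart of the full-information reduction of Mhaisen and Iosifidis. We handle the delay by interleaving, as in Weinberger and Ordentlich (2002).

**Dynamic Regret.** The gradient descent bound is due to Zinkevich (2003). Combining a grid of step sizes is due to Zhang et al. (2018), and Zhao et al. (2021) did so with one shared bandit gradient estimate. Selecting parameters by running Exp3 (Auer et al., 2002) over episodes is due to Cheung et al. (2019). The choice of these two ensemble schemes for the present problem, including the episode length $T^{2/3}$, comes from Yan et al. (2023).

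## 3 Preliminaries

### 3.1 Problem Setup

An oblivious adversary fixes the disturbances and costs, and the system starts at $\mathbf x_1=0$. We take $T\ge2$. Signals with non-positive time index are zero. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, $\mathbb B$ is the unit ball, and $\Pi$ is Euclidean projection. Unrolling (1.1) gives

$$\mathbf y_t=\mathbf y_t^{\rm nat}+\sum_{i\ge1}G^{[i]}\mathbf u_{t-i},\qquad G^{[i]}\triangleq CA^{i-1}B,\qquad \mathbf y_t^{\rm nat}\triangleq\mathbf e_t+\sum_{i\ge1}CA^{i-1}\boldsymbol\xi_{t-i}. \tag{3.1}$$

The signal $\mathbf y_t^{\rm nat}$ does not depend on the actions. A learner who knows the system computes it by subtracting from $\mathbf y_t$ the output of a noiseless simulation.

**Definition 1** (Simchowitz et al., 2020)**.** A *disturbance-response policy* is a tuple $(M^{[0]},\dots,M^{[m-1]})$ of $d_u\times d_y$ matrices, which we identify with a vector $\mathbf w\in\mathbb R^d$, $d=md_ud_y$. Its action in round $t$ is $Y_t\mathbf w\triangleq\sum_{j=0}^{m-1}M^{[j]}\mathbf y^{\rm nat}_{t-j}$.

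As in Yan et al. (2023), policies range over a closed convex set $\mathcal K$ with $r\mathbb B\subseteq\mathcal K\subseteq R\mathbb B$. The compared policies are any fixed $\mathbf v_1,\dots,\mathbf v_T\in\mathcal K$. We write

$$\mathbf u_t^\star=Y_t\mathbf v_t,\qquad c_t^\star\triangleq c_t(\mathbf y_t^\star,\mathbf u_t^\star),\qquad P_T\triangleq\sum_{t=2}^T\|\mathbf v_t-\mathbf v_{t-1}\|.$$

The path length within an interval $I$ is denoted by $P_I$.

### 3.2 Assumptions

**Assumption 1** (Boundedness)**.** The spectral radius of $A$ is at most $\kappa_A<1$. Moreover, $\|B\|\le\kappa_B$, $\|C\|\le\kappa_C$ and $\|\boldsymbol\xi_t\|,\|\mathbf e_t\|\le W$.

**Assumption 2** (Lipschitzness)**.** Each $c_t$ is convex. On the ball of any radius $R_c\ge1$ about the origin, it is $L_cR_c$-Lipschitz and takes values in $[0,L_cR_c^2]$.

Fix $\lambda\in(\kappa_A,1)$. There is a constant $\kappa$ with $\|A^i\|\le\kappa\lambda^i$ for all $i\ge0$. Hence $\|\mathbf y_t^{\rm nat}\|\le R_{\rm nat}\triangleq W+\kappa\kappa_CW/(1-\lambda)$. We set $H=\lceil\ln T/(1-\lambda)\rceil$, so that $\lambda^H\le1/T$.

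The notations $\lesssim$ and $\widetilde{\mathcal O}$ hide factors polynomial in $\log T$ and in $d,R,1/r,W,L_c,\kappa_B,\kappa_C,\kappa,1/(1-\lambda)$. In particular,

$$\|Y_t\|\lesssim1,\qquad\sum_{i\ge1}\|G^{[i]}\|\lesssim1,\qquad\sum_{i>H}\|G^{[i]}\|\lesssim1/T. \tag{3.2}$$

## 4 Our Method

Section 4.1 reduces control to online linear optimization. Section 4.2 gives the base algorithm, and Sections 4.3 and 4.4 adapt it to the unknown path length. Section 4.5 states the results for control.

### 4.1 Reduction to Online Learning

Let $f_t(\mathbf w_{1:t})$ be the actual cost in round $t$ when the learner plays the policies $\mathbf w_1,\dots,\mathbf w_t$. Write $\nabla_s$ for the gradient in $\mathbf w_s$. We use only one property of these functions.

**Definition 2.** Fix comparators $\mathbf v_{1:T}$ and numbers $c_t^\star\ge0$. Deterministic $L$-Lipschitz functions $f_t:\mathcal K^t\to[0,L]$ are *$\varepsilon$-linearizable* if, for every $t>H$,

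$$f_t(\mathbf w_{1:t})-c_t^\star\le\sum_{s=t-H}^t\langle\nabla_sf_t(\mathbf w_{1:t}),\mathbf w_s-\mathbf v_s\rangle+\varepsilon \tag{4.1}$$

whenever $\mathbf w_{t-H},\dots,\mathbf w_t$ are interior to $\mathcal K$ and $f_t$ is jointly differentiable in them.

**Lemma 1.** *Under Assumptions 1 and 2, the costs of the actions $\mathbf u_t=Y_t\mathbf w_t$ are $\varepsilon$-linearizable with $L\lesssim1$ and $\varepsilon\lesssim1/T$.*

The proof is in Appendix A.1. Until Section 4.5, $f_{1:T}$ is any $\varepsilon$-linearizable sequence with $L\lesssim1$. We abbreviate the observed value $f_t(\mathbf w_{1:t})$ to $f_t$.

To estimate the gradients in (4.1), let $\sigma=r/\sqrt d$. On the cube $(-\sigma,\sigma)^d\subseteq\mathcal K$, define a probability density and its negative score by

$$\varphi(\mathbf z)=\prod_{j=1}^d\frac1\sigma\cos^2\frac{\pi z_j}{2\sigma},\qquad \boldsymbol\psi(\mathbf z)=-\frac{\nabla\varphi(\mathbf z)}{\varphi(\mathbf z)}=\Big(\frac\pi\sigma\tan\frac{\pi z_j}{2\sigma}\Big)_{j\le d}.$$

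The density vanishes on the boundary of the cube. Since $\tan^2\cos^2=\sin^2$, we have $\mathbb E_{\mathbf z\sim\varphi}\|\boldsymbol\psi(\mathbf z)\|^2=d\pi^2/\sigma^2=(\pi d/r)^2$.

On an interval $I=[a,b]$, with a perturbation level $\delta\in(0,1]$, the learner chooses centers $\bar{\mathbf w}_t\in\mathcal K$ and draws independent $\mathbf z_t\sim\varphi$. Its decisions and gradient estimates are

$$\mathbf w_t=(1-\delta)\bar{\mathbf w}_t+\delta\mathbf z_t\in\mathcal K,\qquad \mathbf g_s=\frac{\boldsymbol\psi(\mathbf z_s)}\delta\sum_{t=s}^{\min\{s+H,b\}}f_t. \tag{4.2}$$

Put $n\triangleq2H+1$. We call the centers *lagged* if each $\bar{\mathbf w}_t$ is a measurable function of $(\mathbf g_s)_{a\le s\le t-n}$. The following lemma, proved in Appendix A.2, is the key step.

**Lemma 2** (Reduction)**.** *Fix any decisions before $I$. If the centers are lagged, then $\mathbb E\|\mathbf g_t\|^2\lesssim\delta^{-2}$ and*

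$$\mathbb E\sum_{t\in I}(f_t-c_t^\star)\le\mathbb E\sum_{t\in I}\langle\mathbf g_t,\bar{\mathbf w}_t-\mathbf v_t\rangle+\Lambda(1+\delta|I|)+\varepsilon|I|,$$

*where $\Lambda=(H+1)^2(2R+1)L\lesssim1$.*

**Remark 1.** The estimator in (4.2) is a likelihood-ratio estimator (Williams, 1992), and $\varphi$ is a density familiar from the van Trees inequality (Gill and Levit, 1995). The estimator of Flaxman et al. (2005) samples from a sphere but averages the gradient over a ball. With it, the terms of (4.1) would be averaged under different laws. With (4.2), all of them are averaged under the law of the trajectory actually played. ¶

### 4.2 Base Algorithm

The base algorithm is *lagged gradient descent*. It sets $\bar{\mathbf w}_t=0$ in the first $n$ rounds of $I$, and afterwards

$$\bar{\mathbf w}_{t+n}=\Pi_{\mathcal K}[\bar{\mathbf w}_t-\eta\mathbf g_t]. \tag{4.3}$$

This runs $n$ interleaved copies of gradient descent, so consecutive centers may be far apart.

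**Theorem 1.** *Whatever the decisions before $I$, running (4.2) and (4.3) with $\eta=\delta^3$ gives*

$$\mathbb E\sum_{t\in I}(f_t-c_t^\star)\lesssim\frac{1+P_I}{\delta^3}+(\delta+\varepsilon)|I|.$$

The proof is in Appendix A.3. The best tuning depends on the path length, so both meta algorithms search the grid

$$\theta_i=2^{1-i},\qquad i=1,\dots,N\triangleq1+\lceil\log_2T\rceil.$$

Every number in $[1/T,1]$ is within a factor of two of a grid point.

### 4.3 Meta Algorithm I: Combining Step Sizes

The first meta algorithm applies the update (4.3) once more, on the probability simplex $\mathcal S\subset\mathbb R^N$.

> **Algorithm 1** Lag-Combine
>
> Run (4.2) on $[1,T]$ with $\delta=T^{-1/4}$ and centers $\bar{\mathbf w}_t=\sum_{i=1}^Np_{t,i}\bar{\mathbf w}_{t,i}$, where:
>
> 1. $\bar{\mathbf w}_{t,i}$ follows (4.3) with step size $\theta_i$ and the shared estimates $\mathbf g_t$.
> 2. $\mathbf p_t$ is uniform for $t\le n$, and $\mathbf p_{t+n}=\Pi_{\mathcal S}[\mathbf p_t-T^{-3/4}\boldsymbol\ell_t]$ with $\ell_{t,i}=\langle\mathbf g_t,\bar{\mathbf w}_{t,i}\rangle$.

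**Theorem 2.** *Lag-Combine satisfies*
$$\mathbb E\sum_{t=1}^T(f_t-c_t^\star)\lesssim T^{3/4}(1+P_T)^{1/2}+\varepsilon T.$$

The proof is in Appendix A.4.

### 4.4 Meta Algorithm II: Selecting Perturbation Levels

The second meta algorithm tunes $\delta$ by running Exp3 on the observed costs.

> **Algorithm 2** Lag-Select
>
> Split $[1,T]$ into episodes $I_1,\dots,I_J$ of length $\Delta=\lceil T^{2/3}\rceil$, the last possibly shorter. Set $\gamma=T^{-5/6}$. In episode $k$:
>
> 1. Draw $i_k\sim\mathbf p_k$, where $p_{k,i}\propto\exp(-\gamma\sum_{j<k}\widehat\ell_{j,i})$.
> 2. Run (4.2) and (4.3) afresh on $I_k$ with $\delta=\theta_{i_k}$ and $\eta=\delta^3$.
> 3. Set $Z_k=\sum_{t\in I_k}f_t$ and $\widehat\ell_{k,i}=Z_k\mathbf 1\{i=i_k\}/p_{k,i}$.

**Theorem 3.** *Lag-Select satisfies*
$$\mathbb E\sum_{t=1}^T(f_t-c_t^\star)\lesssim T^{3/4}(1+P_T)^{1/4}+T^{5/6}+\varepsilon T.$$

The proof is in Appendix A.5.

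### 4.5 Back to Online Non-stochastic Control

The controller takes $\mathbf w_t$ from either algorithm, applies $\mathbf u_t=Y_t\mathbf w_t$, and reports the observed cost as $f_t$.

**Theorem 4** (Main theorem)**.** *Suppose that Assumptions 1 and 2 hold and the system is known. For every sequence of compared policies, and without knowledge of $P_T$:*

- *Lag-Combine ensures $\mathbb E[\text{D-Reg}(\pi_{1:T})]\le\widetilde{\mathcal O}(\min\{T^{3/4}(1+P_T)^{1/2},T\})$.*
- *Lag-Select ensures $\mathbb E[\text{D-Reg}(\pi_{1:T})]\le\widetilde{\mathcal O}(T^{3/4}(1+P_T)^{1/4}+T^{5/6})$.*

**Proof** The regret equals $\sum_t(f_t-c_t^\star)$, which is at most $LT$. By Lemma 1, Theorems 2 and 3 apply with $\varepsilon T\lesssim1$. ∎

**Remark 2.** One may instead define the benchmark of round $t$ by running $\pi_t$ from the first round. This changes the total benchmark cost by $\lesssim\sum_t\sum_{i<t}\lambda^{i-1}\|\mathbf v_t-\mathbf v_{t-i}\|\lesssim P_T$. Since $P_T\le2RT$, both bounds absorb the change. ¶

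**Remark 3.** Per round, Lag-Combine makes $\mathcal O(\log T)$ projections and Lag-Select makes one. Compared with the mini-batched algorithms of Yan et al. (2023), both update more often and store more iterates, by a factor $\mathcal O(H)$. ¶

**Extension to Unknown Systems.** Now the learner knows the bounds $\lambda$ and $R_{\rm nat}$, but not $A,B,C$. We use a correlation estimator with random signs, as in Hazan et al. (2020), and the plug-in reconstruction of $\mathbf y^{\rm nat}$ from Simchowitz et al. (2020).

> **Algorithm 3** Control of an Unknown System
>
> 1. For $T_0=\lceil T^{2/3}\rceil$ rounds, play independent uniform $\mathbf u_t\in\{\pm1\}^{d_u}$. Then play zero through round $T_1=T_0+H$.
> 2. Set $\widehat G^{[i]}=T_0^{-1}\sum_{s=1}^{T_0}\mathbf y_{s+i}\mathbf u_s^\top$ for $i\le H$, and $\widehat G^{[i]}=0$ for $i>H$.
> 3. For all past and future rounds, let $\widehat{\mathbf y}^{\rm nat}_t$ be the projection of $\mathbf y_t-\sum_i\widehat G^{[i]}\mathbf u_{t-i}$ onto $(R_{\rm nat}+1)\mathbb B$. Build $\widehat Y_t$ from these signals as in Definition 1.
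> 4. Run Algorithm 1 or 2 on the remaining rounds, applying $\mathbf u_t=\widehat Y_t\mathbf w_t$.

**Theorem 5.** *Under Assumptions 1 and 2, Algorithm 3 attains the respective bounds of Theorem 4 in an unknown system.*

The proof is in Appendix A.6.

**Remark 4.** Yan et al. (2023) treat a model error $\beta$ as corruption of the feedback. It then costs $\beta T/\delta$, which leads to their exponent $4/5$. Our estimator is unbiased for the gradients of the actual cost, even though that cost is no longer convex. The model error enters only through $\varepsilon$ in (4.1), and costs $\beta T$. ¶

## 5 Conclusion

Joint convexity and integration by parts reduce control with partial feedback to linear optimization with delay. This gives the dynamic regret bounds of Yan et al. (2023) without any analysis of the learner's movement, and extends them unchanged to unknown systems. The reduction does not cover general losses with memory that are convex only along constant sequences of decisions. We also leave open whether the rates are optimal.

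## Appendix A. Analysis

### A.1 Proof of Lemma 1

By (3.1), the pair

$$(\mathbf y_t,\mathbf u_t)=\Big(\mathbf y_t^{\rm nat}+\sum_{i=1}^{t-1}G^{[i]}Y_{t-i}\mathbf w_{t-i},\ Y_t\mathbf w_t\Big)$$

is affine in $\mathbf w_{1:t}$. By (3.2), its norm and Lipschitz constant on $\mathcal K^t$ are $\lesssim1$. So $f_t$ is convex, and Assumption 2 gives $L\lesssim1$.

Let $\mathbf w'=(\mathbf w_{1:t-H-1},\mathbf v_{t-H:t})$. By convexity, $f_t(\mathbf w_{1:t})-f_t(\mathbf w')$ is at most the sum in (4.1). Since $c_t^\star=f_t(\mathbf v_{1:t})$, we also have $|f_t(\mathbf w')-c_t^\star|\lesssim\sum_{i>H}\|G^{[i]}\|\lesssim1/T$. ∎

### A.2 Proof of Lemma 2

The moment bound follows from $\|\mathbf g_t\|\le(H+1)L\|\boldsymbol\psi(\mathbf z_t)\|/\delta$.

Each $\mathbf w_t$ with $t\in I$ is interior to $\mathcal K$ and has a density given the past. So $\mathbf w_{a:t}$ has a joint density. Lipschitz functions are differentiable almost everywhere (Rademacher's theorem), and hence $f_t$ is almost surely differentiable in $\mathbf w_{a:t}$, with $\|\nabla_sf_t\|\le L$.

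Let $\mathcal P=\{(s,t)\in I^2:s\le t\le s+H\}$, and fix $(s,t)\in\mathcal P$. An estimate $\mathbf g_q$ depends only on perturbations up to round $q+H$. A lagged center $\bar{\mathbf w}_\tau$ therefore depends only on those up to round $\tau-H-1$. For $\tau\le t$, that round precedes $s$. Thus **$\mathbf z_s$ enters $\mathbf w_{1:t}$ only through the term $\delta\mathbf z_s$ of $\mathbf w_s$.**

Hold all other perturbations fixed and integrate by parts in $\mathbf z_s$. Since $f_t$ is Lipschitz and $\varphi$ vanishes on the boundary,

$$\frac1\delta\int f_t\,\boldsymbol\psi\,\varphi\,d\mathbf z_s=-\frac1\delta\int f_t\,\nabla\varphi\,d\mathbf z_s=\int\nabla_sf_t\;\varphi\,d\mathbf z_s.$$

Take the inner product with $\bar{\mathbf w}_s-\mathbf v_s$, which does not depend on $\mathbf z_s$, and sum over $\mathcal P$. Using $\|\mathbf w_s-\bar{\mathbf w}_s\|\le2R\delta$, we obtain

$$\begin{aligned}\mathbb E\sum_{s\in I}\langle\mathbf g_s,\bar{\mathbf w}_s-\mathbf v_s\rangle&=\mathbb E\sum_{(s,t)\in\mathcal P}\langle\nabla_sf_t,\bar{\mathbf w}_s-\mathbf v_s\rangle\\&\ge\mathbb E\sum_{(s,t)\in\mathcal P}\langle\nabla_sf_t,\mathbf w_s-\mathbf v_s\rangle-\Lambda\delta|I|.\end{aligned}$$

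Group the last sum by $t$. For $t\ge a+H$, the group is at least $f_t-c_t^\star-\varepsilon$ by (4.1). For each of the at most $H$ earlier rounds, it is at least $-2RLH\ge f_t-c_t^\star-(2RH+1)L$. The lemma follows because $H(2RH+1)L\le\Lambda$. ∎

### A.3 Proof of Theorem 1

The centers (4.3) are lagged. By Lemma 3 and the moment bound,

$$\mathbb E\sum_{t\in I}\langle\mathbf g_t,\bar{\mathbf w}_t-\mathbf v_t\rangle\lesssim\frac{1+P_I}\eta+\frac{\eta|I|}{\delta^2}.$$

Set $\eta=\delta^3$ and apply Lemma 2. ∎

### A.4 Proof of Theorem 2

Let $Q=1+P_T/(2R)\in[1,T]$. The weights $\mathbf p_t$ and the points $\bar{\mathbf w}_{t,i}$ depend only on $\mathbf g_{1:t-n}$, so the centers are lagged. Writing $\mathbf 1_i$ for the $i$-th vertex of $\mathcal S$, we have

$$\langle\mathbf g_t,\bar{\mathbf w}_t-\mathbf v_t\rangle=\langle\boldsymbol\ell_t,\mathbf p_t-\mathbf 1_i\rangle+\langle\mathbf g_t,\bar{\mathbf w}_{t,i}-\mathbf v_t\rangle.$$

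Apply Lemma 3 to each term. Since $\|\boldsymbol\ell_t\|^2\le NR^2\|\mathbf g_t\|^2$ and $\sum_t\mathbb E\|\mathbf g_t\|^2\lesssim T^{3/2}$,

$$\mathbb E\sum_{t=1}^T\langle\mathbf g_t,\bar{\mathbf w}_t-\mathbf v_t\rangle\lesssim T^{3/4}+\frac Q{\theta_i}+\theta_iT^{3/2}.$$

Choose $\theta_i$ within a factor of two of $T^{-3/4}Q^{1/2}$. The right side is then $\lesssim T^{3/4}Q^{1/2}$. Lemma 2 with $\delta T=T^{3/4}$ completes the proof. ∎

### A.5 Proof of Theorem 3

Let $Q$ be as above, and note that $J\le2T^{1/3}$. Fix $i$. Let $\mu_{k,i}$ be the expectation of $Z_k$ given the history before episode $k$ and the choice $i_k=i$. Then

$$\langle\mathbf p_k,\widehat{\boldsymbol\ell}_k\rangle=Z_k,\qquad\mathbb E\,\widehat\ell_{k,i}=\mathbb E\,\mu_{k,i},\qquad\mathbb E\sum_{j}p_{k,j}\widehat\ell_{k,j}^{\,2}\le N(L\Delta)^2.$$

Lemma 4 therefore gives

$$\mathbb E\sum_k(Z_k-\mu_{k,i})\le\frac{\ln N}\gamma+\frac\gamma2JN(L\Delta)^2\lesssim T^{5/6}.$$

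Theorem 1 holds after every history, so

$$\sum_k\mu_{k,i}-\sum_{t=1}^Tc_t^\star\lesssim\frac{J+Q}{\theta_i^3}+(\theta_i+\varepsilon)T.$$

Choose $\theta_i$ within a factor of two of $(\max\{J,Q\}/T)^{1/4}\in[1/T,1]$. The right side is then $\lesssim T^{3/4}Q^{1/4}+T^{5/6}+\varepsilon T$. Adding the two bounds proves the theorem. ∎

### A.6 Proof of Theorem 5

Let $F^{[i]}=G^{[i]}-\widehat G^{[i]}$ and $\beta=\sum_{i\ge1}\|F^{[i]}\|$. By the projection in Step 3 and the Cauchy–Schwarz inequality, every action has norm at most

$$U=\max\{\sqrt{d_u},\ \sqrt mR(R_{\rm nat}+1)\}.$$

So every cost is $\lesssim1$. The total regret is thus $\lesssim T$, and the first $T_1$ rounds contribute $\lesssim T^{2/3}$. We may assume $T_1<T$.

Condition on the first $T_1$ rounds. If $\beta>1/(2U)$, the remaining regret is $\lesssim T\lesssim\beta T$. We show below that otherwise the remaining costs are $\varepsilon$-linearizable with $L\lesssim1$ and $\varepsilon\lesssim\beta$. In either case, the bounds of Theorems 2 and 3 hold conditionally, with $\beta T$ in place of $\varepsilon T$. Lemma 5 gives $\mathbb E[\beta T]\lesssim T^{2/3}$, which proves the theorem.

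**Lipschitz constant.** Let $\beta\le1/(2U)$. The vector projected in Step 3 is $\mathbf y_s^{\rm nat}+\sum_iF^{[i]}\mathbf u_{s-i}$, whose norm is at most $R_{\rm nat}+1/2$. The projection is therefore inactive for every choice of policies in $\mathcal K$. Hence $\|\widehat Y_s-Y_s\|\lesssim\beta$, and the trajectory is a polynomial in $\mathbf w=(\mathbf w_s)_{s>T_1}$.

Let a dot denote its derivative in a direction $\mathbf h=(\mathbf h_s)_{s>T_1}$. Then $\dot{\mathbf u}_s=0$ for $s\le T_1$. For $s>T_1$, writing $M_s^{[j]}$ for the blocks of $\mathbf w_s$,

$$\dot{\mathbf u}_s=\widehat Y_s\mathbf h_s+\boldsymbol\nu_s,\qquad\boldsymbol\nu_s=\sum_{j=0}^{m-1}M_s^{[j]}\sum_{i\ge1}F^{[i]}\dot{\mathbf u}_{s-j-i},\qquad\|\boldsymbol\nu_s\|\le U\beta\max_q\|\dot{\mathbf u}_q\|.$$

Since $U\beta\le1/2$, it follows that

$$\max_s\|\dot{\mathbf u}_s\|\lesssim\max_s\|\mathbf h_s\|,\qquad \max_s\|\boldsymbol\nu_s\|\lesssim\beta\max_s\|\mathbf h_s\|.$$

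Together with $\dot{\mathbf y}_t=\sum_iG^{[i]}\dot{\mathbf u}_{t-i}$ and Assumption 2, this gives $L\lesssim1$.

**Linearization.** Fix $t>T_1+H$. Take $\mathbf h_s=\mathbf v_s-\mathbf w_s$ for $s\in[t-H,t]$, and $\mathbf h_s=0$ otherwise. For $s$ in this window,

$$\|\mathbf u_s+\dot{\mathbf u}_s-\mathbf u_s^\star\|=\|(\widehat Y_s-Y_s)\mathbf v_s+\boldsymbol\nu_s\|\lesssim\beta.$$

For earlier $s$ the left side is $\lesssim1$, and those rounds enter $\mathbf y_t$ with total weight $\sum_{i>H}\|G^{[i]}\|\le\beta$. So, with $\boldsymbol\zeta=(\mathbf y_t,\mathbf u_t)$, we have $\|\boldsymbol\zeta+\dot{\boldsymbol\zeta}-(\mathbf y_t^\star,\mathbf u_t^\star)\|\lesssim\beta$. Hence $c_t(\boldsymbol\zeta+\dot{\boldsymbol\zeta})\le c_t^\star+\varepsilon$ with $\varepsilon\lesssim\beta$.

Because $c_t$ is locally Lipschitz and convex, as $\alpha\downarrow0$,

$$f_t(\mathbf w+\alpha\mathbf h)=c_t(\boldsymbol\zeta+\alpha\dot{\boldsymbol\zeta})+o(\alpha)\le(1-\alpha)f_t(\mathbf w)+\alpha(c_t^\star+\varepsilon)+o(\alpha).$$

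Subtracting $f_t(\mathbf w)$, dividing by $\alpha$ and taking the limit gives (4.1). ∎

## Appendix B. Supporting Lemmas

Lemmas 3 and 4 are the standard inequalities for gradient descent and exponential weights. Lemma 5 is needed only for unknown systems.

**Lemma 3** (cf. Zinkevich, 2003; Weinberger and Ordentlich, 2002)**.** *Let $\mathcal X$ be closed and convex, with diameter at most $D$. Let $\mathbf q_t\in\mathcal X$ be arbitrary in the first $n$ rounds of $I$, and let $\mathbf q_{t+n}=\Pi_{\mathcal X}[\mathbf q_t-\eta\mathbf g_t]$. For all vectors $\mathbf g_t$ and comparators $\mathbf v_t\in\mathcal X$,*

$$\sum_{t\in I}\langle\mathbf g_t,\mathbf q_t-\mathbf v_t\rangle\le\frac{n(D^2+2DP_I)}{2\eta}+\frac\eta2\sum_{t\in I}\|\mathbf g_t\|^2.$$

**Proof** Keep $\mathbf v_t$ constant after the end of $I$, and put $\Phi_t=\|\mathbf q_t-\mathbf v_t\|^2$. Projection is non-expansive, so

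$$2\eta\langle\mathbf g_t,\mathbf q_t-\mathbf v_t\rangle-\eta^2\|\mathbf g_t\|^2\le\Phi_t-\|\mathbf q_{t+n}-\mathbf v_t\|^2\le\Phi_t-\Phi_{t+n}+2D\|\mathbf v_{t+n}-\mathbf v_t\|.$$

Sum over $I$. The potentials telescope to at most $nD^2$, and $\sum_{t\in I}\|\mathbf v_{t+n}-\mathbf v_t\|\le nP_I$. ∎

**Lemma 4** (cf. Auer et al., 2002)**.** *Let $\widehat{\boldsymbol\ell}_1,\dots,\widehat{\boldsymbol\ell}_J\in[0,\infty)^N$ and $p_{k,i}\propto\exp(-\gamma\sum_{j<k}\widehat\ell_{j,i})$. For every $i$,*

$$\sum_k\big(\langle\mathbf p_k,\widehat{\boldsymbol\ell}_k\rangle-\widehat\ell_{k,i}\big)\le\frac{\ln N}\gamma+\frac\gamma2\sum_{k,j}p_{k,j}\widehat\ell_{k,j}^{\,2}.$$

**Proof** Let $S_k$ be the normalizing sum of $\mathbf p_k$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\ln\frac{S_{k+1}}{S_k}\le-\gamma\langle\mathbf p_k,\widehat{\boldsymbol\ell}_k\rangle+\frac{\gamma^2}2\sum_jp_{k,j}\widehat\ell_{k,j}^{\,2}.$$

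Sum over $k$, and use $S_1=N$ and $\ln S_{J+1}\ge-\gamma\sum_k\widehat\ell_{k,i}$. ∎

**Lemma 5.** *The estimate in Algorithm 3 satisfies $\mathbb E\sum_{i\ge1}\|\widehat G^{[i]}-G^{[i]}\|\lesssim T_0^{-1/2}$.*

**Proof** The terms with $i>H$ sum to $\lesssim1/T$ by (3.2). For $i\le H$, (3.1) gives

$$T_0(\widehat G^{[i]}-G^{[i]})=\sum_{s=1}^{T_0}\mathbf y_{s+i}^{\rm nat}\mathbf u_s^\top+\sum_{j\ge1}G^{[j]}\sum_{s=1}^{T_0}\big(\mathbf u_{s+i-j}\mathbf u_s^\top-\mathbf 1\{j=i\}\,\mathrm{Id}\big).$$

Every action here is either zero or one of the independent sign vectors. In each sum over $s$, distinct terms have expected Frobenius inner product zero. For the first sum and for $j=i$, this holds because the terms are independent and centered. For $k=i-j\ne0$ and $s<s'$, the inner product is $\langle\mathbf u_{s+k},\mathbf u_{s'+k}\rangle\langle\mathbf u_s,\mathbf u_{s'}\rangle$. Its largest index occurs only once, so its mean is zero.

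All terms have Frobenius norm $\lesssim1$, so each sum over $s$ has expected norm $\lesssim\sqrt{T_0}$. Summing over $j$ with (3.2), and then over $i\le H$, proves the lemma. ∎
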